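# ON $\mathbf K^{\Delta}$ FOR NONDEGENERATE 0–1 SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let $\mathbf K$ be a convex polyhedron, possibly unbounded, given by $m$ linear inequalities in $n$ variables, and write $\mathbf K^\Delta$ for the convex hull of its extreme points. We treat the case in which the system is nondegenerate and all the extreme points are 0–1 vectors. We prove that the extreme points are then a one-to-one affine image of the solutions of a 2-SAT formula in at most $n(m-n)$ variables, and that every satisfiable 2-SAT formula occurs. In particular, the stable set polytope of any graph on $n$ nodes is $\mathbf K^\Delta$ for a nondegenerate system of $2n$ inequalities. We deduce that nondegenerate 0–1 systems obey the Hirsch bound, that they can be recognized in polynomial time, and that for them the equality constraints of $\mathbf K^\Delta$ can be found in polynomial time. Finally, we show that the hamiltonian chains of a complete network are an affine image of the extreme points of a nondegenerate 0–1 system of polynomial size (the degree is very large), while for its cuts every such system has exponential size.

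*Keywords.* Unbounded polyhedron, 0–1 extreme points, nondegeneracy, 2-satisfiability, stable sets, Hirsch bound, hamiltonian chains, cuts.

## 1. Introduction

Let $D$, $d$ be integer matrices of orders $m\times n$ and $m\times1$, and let $\mathbf K$ be the solution set of

$$Dx\ge d. \tag{1}$$

Suppose that $\mathbf K$ has an extreme point. Then $\mathbf K=\mathbf K^\Delta+\mathbf K^<$, where $\mathbf K^\Delta$ is the convex hull of the extreme points and $\mathbf K^<=\{y: Dy\ge0\}$. We call (1) *nondegenerate* if exactly $n$ constraints hold as equations at each extreme point. We call it a *0–1 system* if every extreme point lies in $\{0,1\}^n$. The earlier results that bear on these two properties are the following.

(1) Chung, Murty and Chang [7] wrote the shortest hamiltonian chain problem and the maximum capacity cut problem as linear optimization problems over $\mathbf K^\Delta$. They showed that the facial structure of $\mathbf K$ does not determine that of $\mathbf K^\Delta$, and asked how the constraints of $\mathbf K^\Delta$ could be obtained from the data. They characterized its equality constraints for nondegenerate systems, but their characterization leads to NP-complete problems. Both of their examples are degenerate 0–1 systems, so the characterization covers neither. This raises the question of which combinatorial problems a nondegenerate 0–1 system can express.

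(2) For bounded $\mathbf K$ the answer is almost none. Kaibel and Wolff [12] proved that a simple 0–1 polytope is a product of simplices. Kaibel and Walter [11] showed that several standard combinatorial polytopes are not even projections of simple polytopes with polynomially many facets.

(3) Generating the extreme points of an unbounded polyhedron is NP-hard [13], even for 0–1 systems [4]. It is NP-hard to decide whether a system is a 0–1 system [4], and also whether it is nondegenerate [5].

(4) Naddef [16] proved the Hirsch bound for 0–1 polytopes. The bound fails for general unbounded polyhedra [14]. Black [3], who has recently studied the diameters of unbounded 0–1 polyhedra, notes that Naddef's argument breaks down for them.

We answer the question in (1), and so extend the theorem of Kaibel and Wolff to unbounded polyhedra. A nondegenerate 0–1 system amounts to at most $m-n$ finite choices, restricted by clauses that involve two choices each (Theorem 1). Every acyclic family of such clauses occurs (Theorem 2), and the bounded case is the one with no clauses. Thus, up to affine maps and a polynomial change of size, nondegenerate 0–1 systems express exactly what 2-SAT formulas express (Theorem 3). Although each of the two properties in (3) is hard to test, their conjunction can be tested in polynomial time (Theorem 4). Section 5 returns to the two examples of [7].

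Some of our tools are borrowed. Once the local geometry is known, our treatment of classes of edges follows the theory of median and quasi-median graphs [2, 6], though we give all the proofs. The clauses are of a type studied in [8]. The construction in Section 3 is a Leontief substitution system [18], and the encoding of schedules in Section 5 is that of event structures [17].

## 2. Results on the structure of the set of extreme points

Put $s_j(x)=D_{j.}x-d_j$, where $D_{j.}$ is the $j$th row of $D$. Constraint $j$ is *tight* at $x$ if $s_j(x)=0$, and *slack* if $s_j(x)>0$. Constraints that are tight nowhere on $\mathbf K$ can be deleted without changing $\mathbf K$. Throughout this section, (1) is a nondegenerate 0–1 system from which they have been deleted.

We use the following standard facts. Let $B(u)$ be the set of constraints tight at an extreme point $u$. The functions $s_j$, $j\in B(u)$, are affine coordinates on $\mathbf R^n$, in which $\mathbf K$ coincides near $u$ with the nonnegative orthant. So for each $i\in B(u)$ there is one edge at $u$ that *releases* $i$, and any two edges at $u$ span a two-dimensional face. If the edge releasing $i$ is bounded, its other end $v$ has $B(v)=(B(u)\setminus\{i\})\cup\{k\}$ for some $k$, and we say that the edge *tightens* $k$. The extreme points and bounded edges form the *graph* of $\mathbf K$. The extreme points of any nonempty face induce a nonempty connected subgraph.

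Call a row vector $c$ *generic* if it is positive on $\mathbf K^<\setminus\{0\}$ and takes distinct values at the extreme points. Since $D$ has rank $n$, any combination of all its rows with positive weights has the first property. Hence every row of $D$ is a limit of generic vectors.

The 0–1 hypothesis enters this section only through the next lemma.

**Lemma 1.** *A two-dimensional face of $\mathbf K$ with more than three extreme points is a parallelogram.*

**Proof.** Some two of the coordinates of $x$ map the plane of the face bijectively onto $\mathbf R^2$. The extreme points of the face must go to the four corners of the unit square. Suppose the image of the face had a recession direction $y\neq0$. For a suitable corner $q$ and small $\varepsilon>0$, the point $q-\varepsilon y$ lies in the square. Both $q\pm\varepsilon y$ then lie in the image, so $q$ is not extreme. Hence the face is bounded, and its image is the square. □

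Let $uv$ be a bounded edge that releases $i$ and tightens $k$. The $n+1$ functions $s_j$, $j\in B(u)\cup B(v)$, form a basis of the affine functions on $\mathbf R^n$. So there is a unique $\mu\in\mathbf R^m$, supported on $B(u)\cup B(v)$, such that

$$\sum_j\mu_js_j(x)=1\qquad\text{for all }x\in\mathbf R^n. \tag{2}$$

Evaluation at $u$ and $v$ gives $\mu_k>0$ and $\mu_i>0$.

Put two bounded edges in the same *class* if they have the same $\mu$. The members of a class $\rho$ are called *$\rho$-edges*. For a class $\rho$ with vector $\mu$, define

$$T_\rho=\{j:\mu_j>0\},\qquad N_\rho=\{j:\mu_j<0\},\qquad \mathbf H_\rho=\{x\in\mathbf K: s_j(x)=0\text{ for all }j\in N_\rho\}.$$

Then $2\le|T_\rho|\le n+1$, and the face $\mathbf H_\rho$ contains every $\rho$-edge.

**Lemma 2.** *Let $\rho$ be a class, and $u$ an extreme point of $\mathbf H_\rho$.*

(i) *Exactly one member of $T_\rho$ is slack at $u$. The $\rho$-edges at $u$ are the edges releasing the other members of $T_\rho$. Any two of them span a triangular face whose third side is a $\rho$-edge.*

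(ii) *Let $uv$ be a $\rho$-edge, and $uw$ a bounded edge of $\mathbf H_\rho$ of another class. They span a parallelogram, and its side $ww'$ opposite to $uv$ is a $\rho$-edge that releases and tightens the same constraints as $uv$.*

(iii) *Every bounded two-dimensional face that has a $\rho$-edge lies in $\mathbf H_\rho$.*

**Proof.** Suppose first that $u$ is an end of a $\rho$-edge $uv$, which releases $i$ and tightens $k$. Then $k$ is the only member of $T_\rho$ slack at $u$. Take $j\in B(u)\setminus\{i\}$, and let $\mathbf F$ be the face spanned by the edges releasing $i$ and $j$. On the plane of $\mathbf F$, the functions $s_i,s_j$ are coordinates, and

$$\mu_ks_k=1-\mu_is_i-\mu_js_j .$$

The edge $uv$ lies on the line $s_j=0$. The other edge of $\mathbf F$ at $u$ lies on $s_i=0$, and the other edge at $v$ lies on $s_k=0$.

(a) Let $\mu_j>0$. Then $\mathbf F$ lies in the triangle $s_i,s_j,s_k\ge0$. Its two edges next to $uv$ are not parallel, so by Lemma 1 it equals this triangle. For each side, the support of $\mu$ lies in the union of the tight sets of the two ends. By the uniqueness in (2), all three sides are $\rho$-edges.

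(b) Let $\mu_j=0$, and suppose that the edge releasing $j$ is bounded, with other end $w$. Now $\mathbf F$ lies in the strip $0\le\mu_is_i\le1$. Its second edge at $w$ is not parallel to the strip, and so has another end $w'\ne u$. Since $s_j(w)>0$ and $s_k(w)=s_k(u)>0$, no edge of $\mathbf F$ at $v$ contains $w$. Hence $w'\ne v$. By Lemma 1, $\mathbf F$ is a parallelogram, and $w'-w=v-u$. So $ww'$ releases $i$ and tightens $k$. The support of $\mu$ lies in $B(w)\cup\{k\}$, so $ww'$ is a $\rho$-edge.

(c) Let $\mu_j<0$. The lines $s_i=0$ and $s_k=0$ are not parallel, and they do not meet in the half-plane $s_j\ge0$. So $\mathbf F$ is neither a parallelogram nor a triangle, and by Lemma 1 it is unbounded.

Case (c) proves (iii). Cases (a) and (b) prove (i) and (ii) at every end $u$ of a $\rho$-edge. They also show that every neighbour of $u$ in $\mathbf H_\rho$ is again an end of a $\rho$-edge. By connectedness, this holds for every extreme point of $\mathbf H_\rho$. □

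By Lemma 2(i), the $\rho$-edges divide the extreme points of $\mathbf H_\rho$ into cliques. Each clique has, for every $j\in T_\rho$, one point at which $j$ is slack. By Lemma 2(ii) and connectedness, these labelled cliques are translates of one another. Fix one of them and call its points $p_{\rho j}$, $j\in T_\rho$. Every $\rho$-edge that releases $i$ and tightens $k$ then has displacement $p_{\rho i}-p_{\rho k}$. The convex hull $\mathbf S_\rho$ of the $p_{\rho j}$ is a simplex, because the edges at an extreme point are linearly independent.

**Lemma 3.** *For each class $\rho$ there is a function $z_\rho$ from the extreme points of $\mathbf K$ to $T_\rho$ that changes only along $\rho$-edges, and whose value on $\mathbf H_\rho$ is the slack member of $T_\rho$. For each extreme point $v$, the values $z_\rho(v)$ are distinct and are precisely the constraints slack at $v$. In particular, there are $m-n$ classes.*

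**Proof.** Let $e_j$ be the $j$th unit vector of $\mathbf R^m$. On a $\rho$-edge $uv$ that releases $i$ and tightens $k$, put $\omega(u,v)=e_i-e_k$. On the other bounded edges put $\omega=0$. For an extreme point $w$ of $\mathbf H_\rho$, let $g(w)$ be the unit vector of the slack member of $T_\rho$. By Lemma 2, $\omega(u,v)=g(v)-g(u)$ on all bounded edges of $\mathbf H_\rho$. By Lemma 2(iii), $\omega$ therefore sums to zero around every bounded two-dimensional face of $\mathbf K$.

We construct $f$ with $\omega(u,v)=f(v)-f(u)$ on all bounded edges. Order the extreme points by a generic $c$, and define $f$ arbitrarily at the lowest one. Each later point $v$ has a lower neighbour $u$, and we put $f(v)=f(u)+\omega(u,v)$. If $u'$ is another lower neighbour, then $v$ maximizes $c$ on the face spanned by $vu$ and $vu'$. This face is thus bounded, and the rest of its boundary joins $u$ to $u'$ through points lower than $v$. So $u$ and $u'$ give the same value of $f(v)$.

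Adding a constant, we may assume that $f=g$ on $\mathbf H_\rho$. Any extreme point is joined to $\mathbf H_\rho$ by a path without $\rho$-edges, namely a shortest path to $\mathbf H_\rho$. Hence $f(v)$ is always a unit vector $e_j$ with $j\in T_\rho$, and we define $z_\rho(v)=j$.

Next, $z_\rho\ne j$ throughout the face $s_j=0$. This is clear if $j\notin T_\rho$. If $j\in T_\rho$, the face contains an extreme point of $\mathbf H_\rho$, where $z_\rho\ne j$. Its graph is connected, and $z_\rho$ can acquire the value $j$ only along an edge that releases $j$.

Finally, the vector

$$\sum_\rho e_{z_\rho(v)}-\sum_{j\notin B(v)}e_j$$

does not change along edges, so it is constant. Its $j$th entry vanishes wherever $j$ is tight. Every constraint is tight somewhere, so the vector is zero. □

Say that a class $\sigma\ne\rho$ *crosses* $\rho$ if $\mathbf H_\rho$ contains a $\sigma$-edge. Equivalently, $z_\sigma$ is not constant on the extreme points of $\mathbf H_\rho$.

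**Lemma 4.** *If $\sigma$ crosses $\rho$, then $\rho$ crosses $\sigma$, and $T_\sigma\cap N_\rho=\emptyset$. Consequently, every $\sigma$-edge with an end in $\mathbf H_\rho$ lies in $\mathbf H_\rho$.*

**Proof.** Let $uw$ be a $\sigma$-edge in $\mathbf H_\rho$. Any $\rho$-edge at $u$ spans a parallelogram with $uw$, by Lemma 2(ii). It therefore lies in $\mathbf H_\sigma$, by Lemma 2(iii) applied to $\sigma$. So $\rho$ crosses $\sigma$. The same argument with the classes interchanged shows that all $\sigma$-edges at $u$ lie in $\mathbf H_\rho$. Each member of $T_\sigma$ is thus slack somewhere on $\mathbf H_\rho$, and cannot belong to $N_\rho$. □

**Lemma 5.** *A shortest path in the graph of $\mathbf K$ has at most one edge of each class.*

**Proof.** Otherwise some shortest path $v_0,\dots,v_L$ has its first and last edges in one class $\rho$, and its inner edges in distinct classes other than $\rho$. Both $v_1$ and $v_{L-1}$ lie in $\mathbf H_\rho$. If $\sigma$ is the class of an inner edge, then $z_\sigma(v_1)\ne z_\sigma(v_{L-1})$, so $\sigma$ crosses $\rho$. By Lemma 4 the whole path lies in $\mathbf H_\rho$.

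Replace each of $v_1,\dots,v_{L-1}$ by the point of its clique at which $z_\rho=z_\rho(v_0)$. By Lemma 2(ii), this gives a path of length $L-2$ from $v_0$ to a point equal or adjacent to $v_L$, a contradiction. □

We now name the combinatorial object that describes the extreme points. A *scheme* consists of finite *domains* $T_1,\dots,T_r$, each with at least two members, and of *clauses*

$$z_\rho=a\quad\text{or}\quad z_\sigma=b\qquad(\rho\ne\sigma,\ a\in T_\rho,\ b\in T_\sigma). \tag{3}$$

A word $z\in T_1\times\dots\times T_r$ is *admissible* if it satisfies every clause.

The *implication network* of the scheme has a node $(\rho,j)$ for each $j\in T_\rho$. Clause (3) contributes the arcs $(\rho,j)\to(\sigma,b)$ for all $j\ne a$, and $(\sigma,j)\to(\rho,a)$ for all $j\ne b$. The scheme is *acyclic* if this network has no directed cycle. A set of nodes is *closed* if no arc leaves it. A word is admissible iff its set of nodes $(\rho,z_\rho)$ is closed.

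**Theorem 1.** *Let (1) be a nondegenerate 0–1 system in which every constraint is tight somewhere. There are an acyclic scheme on the $m-n$ domains $T_\rho$, and a vector $p_0$, with the following properties.*

(i) *The map*

$$x(z)=p_0+\sum_\rho p_{\rho z_\rho} \tag{4}$$

*is a bijection from the admissible words onto the extreme points of $\mathbf K$. The entries of an admissible word $z$ are distinct, and they are the constraints slack at $x(z)$.*

(ii) *The distance between two extreme points in the graph of $\mathbf K$ is the number of positions in which their words differ.*

(iii) $\mathbf K=p_0+\sum_\rho\mathbf S_\rho+\mathbf K^<$.

**Proof.** Let $z(v)$ be the word with entries $z_\rho(v)$. The vector $v-\sum_\rho p_{\rho z_\rho(v)}$ does not change along edges, and we call it $p_0$. Thus $v=x(z(v))$.

Let $\rho\ne\sigma$ be classes that do not cross. Then $z_\rho$ has a constant value $a_{\rho\sigma}$ on $\mathbf H_\sigma$, and $z_\sigma$ has a constant value $a_{\sigma\rho}$ on $\mathbf H_\rho$. For each such pair take the clause

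$$z_\rho=a_{\rho\sigma}\quad\text{or}\quad z_\sigma=a_{\sigma\rho}. \tag{5}$$

It holds on $\mathbf H_\rho\cup\mathbf H_\sigma$. Every extreme point is joined to this set by a path without $\rho$-edges or $\sigma$-edges. So every word $z(v)$ is admissible.

Let $V(\rho,j)$ be the set of extreme points with $z_\rho=j$. An arc $(\rho,j)\to(\sigma,a_{\sigma\rho})$ gives $V(\rho,j)\subseteq V(\sigma,a_{\sigma\rho})$. The inclusion is proper, since the second set contains all the extreme points of $\mathbf H_\rho$ and the first does not. Hence the scheme is acyclic.

Now let $y$ be an admissible word, and $v$ an extreme point with $z(v)\ne y$. Among the classes with $z_\rho(v)\ne y_\rho$, choose one for which $\mathbf H_\rho$ is nearest to $v$ in the graph. We claim that $v\in\mathbf H_\rho$.

If not, take a shortest path from $v$ to $\mathbf H_\rho$. It has no $\rho$-edge. Let its last edge be $w'w$, of class $\sigma$. Since $w\in\mathbf H_\rho$ and $w'\notin\mathbf H_\rho$, Lemma 4 shows that $\sigma$ does not cross $\rho$. As $w$ lies in both $\mathbf H_\rho$ and $\mathbf H_\sigma$,

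$$a_{\rho\sigma}=z_\rho(w)=z_\rho(v)\ne y_\rho ,\qquad a_{\sigma\rho}=z_\sigma(w).$$

Clause (5) gives $y_\sigma=z_\sigma(w)$, and Lemma 5 gives $z_\sigma(w)\ne z_\sigma(v)$. But $\mathbf H_\sigma$ contains $w'$, and so is nearer to $v$ than $\mathbf H_\rho$ is. This contradiction proves the claim.

By Lemma 2(i), some edge at $v$ changes $z_\rho$ to $y_\rho$, and it changes no other entry. Repeating this, we reach an extreme point with word $y$, using one edge for each position in which $z(v)$ and $y$ differ. No path is shorter, because each edge changes one entry. Together with Lemma 3, this proves (i) and (ii).

In (iii), the inclusion of $\mathbf K$ in the right-hand side follows from (i). For the converse, let $c$ be generic. For a class $\rho$, let $j$ minimize $cp_{\rho j}$, and let $u$ be the lowest point of $V(\rho,j)$. The unbounded edges at $u$ ascend. The $\rho$-edges ascend by the choice of $j$, and the other edges by the choice of $u$. So $u$ is the unique minimizer of $c$ on $\mathbf K$. This holds for every $\rho$, so (4) gives

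$$\min\{cx:x\in\mathbf K^\Delta\}=cp_0+\sum_\rho\min\{cx:x\in\mathbf S_\rho\}.$$

By continuity this holds when $c$ is a row of $D$. Hence $p_0+\sum_\rho\mathbf S_\rho\subseteq\mathbf K$. □

If $\mathbf K$ is bounded, case (c) of Lemma 2 cannot occur. Then every $N_\rho$ is empty, there are no clauses, and the sets $T_\rho$ partition the constraints. The equations (2) exhibit $\mathbf K$ as affinely equivalent to a product of simplices, as in [12].

**Corollary 1.** *For a nondegenerate 0–1 system, bounded or not, the graph of $\mathbf K$ has diameter at most $m-n$. The simplex method with the rule of greatest improvement stops after at most $m-n$ pivots, for every objective and every initial extreme point.*

**Proof.** The first statement follows from Theorem 1(ii). When $cx$ is minimized, a pivot of greatest improvement along a $\rho$-edge moves $z_\rho$ to a minimizer of $cp_{\rho j}$. No $\rho$-edge improves the objective after that. □

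**Corollary 2.** *In Theorem 1, let $\mathbf W$ be the convex hull of the incidence vectors of the admissible words, regarded as sets of nodes. Up to the naming of coordinates, $\mathbf W$ depends only on the combinatorial-facial structure of $\mathbf K$. The polytope $\mathbf K^\Delta$ is an affine image of $\mathbf W$, and is affinely equivalent to $\mathbf W$ if its dimension is $\sum_\rho(|T_\rho|-1)$.*

**Proof.** By the proof of Lemma 2 and the connectedness of the faces $\mathbf H_\rho$, the classes are generated by identifying the sides of each triangular face and the opposite sides of each parallelogram face. By Theorem 1(ii), two extreme points have the same $z_\rho$ iff they are joined by a path without $\rho$-edges. This determines $\mathbf W$. The rest follows from (4) and the bound $\dim\mathbf W\le\sum_\rho(|T_\rho|-1)$. □

## 3. On the polytopes that occur as $\mathbf K^\Delta$

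We begin with a version of the usual argument for 2-SAT [1].

**Lemma 6.** *In an acyclic scheme, a closed set $U$ of nodes that meets every domain contains an admissible word. In particular, admissible words exist.*

**Proof.** Order the nodes so that all arcs go forward, and let $(\rho,z_\rho)$ be the last node of $U$ in domain $\rho$. Suppose that $z$ violates (3). Then $(\rho,z_\rho)\to(\sigma,b)$, so $(\sigma,b)\in U$, and $(\rho,z_\rho)$ precedes $(\sigma,z_\sigma)$. By symmetry the reverse also holds, which is absurd. □

Given an acyclic scheme, let $A$ be the square matrix indexed by its nodes, with $A_{\ell\ell'}=1$ if $\ell'\to\ell$ and $A_{\ell\ell'}=0$ otherwise. It is nilpotent, so $(I-A)^{-1}=I+A+A^2+\cdots$ is a nonnegative integer matrix. Consider the constraints

$$\sum_{j\in T_\rho}y_{\rho j}=1\quad(\rho=1\text{ to }r),\qquad (I-A)^{-1}y\ge0. \tag{6}$$

Eliminating one variable from each equation puts (6) in the form (1), with $m=\sum_\rho|T_\rho|$ and $n=m-r$.

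**Theorem 2.** *For every acyclic scheme, (6) is a nondegenerate 0–1 system. Its extreme points are the incidence vectors of the admissible words, and two of them are adjacent iff the words differ in one position.*

**Proof.** In the variables $s=(I-A)^{-1}y$, the system becomes

$$\sum_{j\in T_\rho}s_{\rho j}=1+\sum_{j\in T_\rho}\ \sum_{\ell\to(\rho,j)}s_\ell\quad(\rho=1\text{ to }r),\qquad s\ge0. \tag{7}$$

Every feasible solution has a positive variable in each domain. A basic feasible solution (BFS) has at most $r$ positive variables. So every BFS has exactly $r$, the system is nondegenerate, and the support of a BFS is a word $z$. If $z$ violated (3), equations $\rho$ and $\sigma$ of (7) would give

$$s_{\rho z_\rho}\ge1+s_{\sigma z_\sigma}\qquad\text{and}\qquad s_{\sigma z_\sigma}\ge1+s_{\rho z_\rho}.$$

Hence $z$ is admissible.

Conversely, let $y$ be the incidence vector of an admissible word. Its support is closed, so $s=y+Ay+A^2y+\cdots$ is nonnegative and has the same support. Thus $s$ is a feasible solution of minimal support, and so a BFS. Since a BFS is determined by its support, there are no others. Finally, two nondegenerate BFSs are adjacent iff their supports differ by one exchange. □

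By Theorems 1 and 2, the graphs of nondegenerate 0–1 systems are exactly the graphs formed by the admissible words of acyclic schemes, two words being adjacent when they differ in one position.

**Corollary 3.** *Let $G$ be an undirected graph on the nodes $1$ to $n$. The system*

$$0\le x_i\le1+\sum(x_j: j\text{ adjacent to }i),\qquad i=1\text{ to }n, \tag{8}$$

*is nondegenerate, and its extreme points are exactly the incidence vectors of the stable sets of $G$.*

**Proof.** Take the domains $\{0,1\}$, and the clause "$z_i=0$ or $z_j=0$" for each edge $ij$. Every arc has the form $(i,1)\to(j,0)$, so $A^2=0$. With $x_i=y_{i1}$, system (6) is (8). □

So the problem of generating the constraints of $\mathbf K^\Delta$, posed in [7], contains the problem of describing all stable set polytopes, even for nondegenerate 0–1 systems with $m=2n$. There are $n$-node graphs for which every linear description of the stable set polytope, with or without additional variables, has $2^{\Omega(n/\log n)}$ inequalities [10].

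A *2-SAT formula* is a conjunction of Boolean clauses with at most two literals each.

**Theorem 3.** (i) *The extreme points of a nondegenerate 0–1 system (1) are a one-to-one affine image of the solutions of a 2-SAT formula in at most $n(m-n)$ variables.*

(ii) *The solutions of a satisfiable 2-SAT formula in $N$ variables are a one-to-one affine image of the extreme points of a nondegenerate 0–1 system with at most $2N$ inequalities. The map only appends coordinates that are constants, copies or complements of other coordinates.*

**Proof.** (i) Delete the constraints that are never tight, and apply Theorem 1. Fix an admissible word $z^0$. For $j\in T_\rho\setminus\{z^0_\rho\}$, let the Boolean variable $w_{\rho j}$ mean that $z_\rho=j$. There are at most $n(m-n)$ such variables. Forbid any two variables of one domain from both being true. Each statement $z_\sigma=b$ is now a conjunction of literals.

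Since $z^0$ satisfies (3), we may assume that $a=z^0_\rho$ there. The clause then says that each $w_{\rho j}$ implies $z_\sigma=b$, which is a conjunction of clauses with two literals. The map (4) is affine in $w$.

(ii) Eliminate each variable that is constant on the solutions. Then, repeatedly, eliminate a variable that is always equal, or always opposite, to another remaining variable. Discard the clauses that have become identically true. Each clause left involves two distinct variables, since otherwise a variable would be constant. So we have a scheme with domains $\{0,1\}$. A directed cycle in its network would force literals of two distinct variables to agree on all solutions. Hence the scheme is acyclic, and Theorem 2 applies. □

## 4. On recognition, and on the dimension of $\mathbf K^\Delta$

The following lemma is an elementary case of ideal membership testing for Boolean constraints; compare [15].

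**Lemma 7.** *Given an acyclic scheme and a rational polynomial of degree at most two in the variables $y_{\rho j}$, one can decide in polynomial time whether the polynomial vanishes at the incidence vectors of all admissible words.*

**Proof.** Find an admissible word by Lemma 6, and pass to the variables $w$ as in the proof of Theorem 3(i). Each clause either says that one variable implies another, or forbids two variables from both being true. Identify a solution with its set of true variables. For a set $Q$ of variables, let $w_Q$ be their product, and let $\bar Q$ be the closure of $Q$ under the implications.

If $\bar Q$ is not a solution, then $w_Q$ vanishes on all solutions. Otherwise $w_Q=w_{\bar Q}$ on all solutions. So the polynomial agrees on the solutions with a linear combination of products $w_S$, where the sets $S$ are distinct solutions of the form $\bar Q$ with $|Q|\le2$. If some coefficient is nonzero, the polynomial is nonzero at a minimal $S$ having a nonzero coefficient. It therefore suffices to evaluate the polynomial at these solutions. □

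**Theorem 4.** *There is a polynomial time algorithm that, given arbitrary integer data $D,d$, decides whether (1) is a nondegenerate 0–1 system with an extreme point. If it is, the algorithm deletes the constraints that are never tight and finds the scheme and the vectors of Theorem 1.*

**Proof.** By linear programming, check that $\mathbf K$ has an extreme point, find one, say $v^0$, and delete the constraints that are never tight. We first construct the scheme on the assumption that the answer is yes, and then verify it.

*Construction.* An extreme point $v$ is the unique minimizer on $\mathbf K$ of $c^v=\sum_{j\in B(v)}D_{j.}$. By Theorem 1(iii), the points $v+p_{\rho j}-p_{\rho z_\rho(v)}$ lie in $\mathbf K$. Therefore

$$z_\rho(v)\text{ is the unique }j\in T_\rho\text{ that minimizes }c^vp_{\rho j}. \tag{9}$$

Let $k$ be slack at $v^0$, so that $k=z_\rho(v^0)$ for exactly one class $\rho$. Find an extreme point $v$ that minimizes $c^{v^0}$ on the face $s_k=0$. Since $v\ne v^0$, some edge at $v$ strictly descends. Any such edge is bounded and releases $k$. Let $\sigma$ be its class. By (9), the $\sigma$-edge at $v$ that releases $z_\sigma(v^0)$ exists and strictly descends. Hence $z_\sigma(v^0)=k$, and $\sigma=\rho$.

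Thus $m-n$ linear programs give an edge of every class $\rho$, and an extreme point $v^\rho$ of $\mathbf H_\rho$. The sets $T_\rho,N_\rho$ and the points $p_{\rho j}$ are read off at $v^\rho$. By Lemmas 2(i) and 4, a class $\sigma\ne\rho$ crosses $\rho$ iff $\mathbf H_\rho\cap\mathbf H_\sigma\ne\emptyset$ and $T_\sigma\cap N_\rho=\emptyset$, which we can test. Finally, (9) gives $a_{\sigma\rho}=z_\sigma(v^\rho)$. It also gives $z(v^0)$, and hence $p_0$.

*Verification.* On arbitrary input, answer no unless these steps produce an acyclic scheme with $m-n$ domains contained in $\{1,\dots,m\}$. Otherwise define $x(z)$ by (4). Say that a word *avoids* a set $J$ if none of its entries is in $J$. Answer yes iff the following hold.

(a) Every admissible word has distinct entries.

(b) If an admissible word $z$ avoids $\{j\}$, then $s_j(x(z))=0$.

(c) For every admissible $z$, the vector $x(z)$ is a 0–1 vector.

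(d) Whenever $J$ is one of the sets $T_\rho$ or has at most two members, and all of $J$ is tight at some point of $\mathbf K$, some admissible word avoids $J$.

We may regard $x(z)$ as an affine function $x$ of the incidence vector $y$. Conditions (a), (b), (c) are then tested in turn by Lemma 7, using the polynomials

$$y_{\rho j}y_{\sigma j}\ \ (\rho\ne\sigma),\qquad s_j(x)\Big(1-\sum_{\rho:\,j\in T_\rho}y_{\rho j}\Big),\qquad x_t(1-x_t).$$

For (d), say that a constraint $i$ *excludes* a node if a directed path, possibly of length zero, leads from that node to a node of the form $(\sigma,i)$. The nodes excluded by no member of $J$ form a closed set $U(J)$, which contains every admissible word avoiding $J$. By Lemma 6, such a word exists iff $U(J)$ meets every domain. So (d) can be tested by linear programming and searches in the network.

By Theorem 1, a nondegenerate 0–1 system passes all four tests. Conversely, suppose that they are passed. Let $\bar x$ be any extreme point of $\mathbf K$, and $J$ its set of tight constraints.

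Suppose that $U(J)$ misses domain $\rho$. No word avoids $T_\rho$, so $T_\rho\not\subseteq J$ by (d). Hence some node $(\rho,j)$ is excluded by some $i\in J$ through a path of positive length. The first arc of this path comes from a clause (3), so $i$ excludes every $(\rho,j')$ with $j'\ne a$. The remaining node $(\rho,a)$ is excluded by some $k\in J$. Then no admissible word avoids $\{i,k\}$, contrary to (d).

So some admissible word $z$ avoids $J$. By (b), all of $J$ is tight at $x(z)$. The rows in $J$ have rank $n$, so $x(z)=\bar x$. By (c), $\bar x$ is a 0–1 vector. By (a), $|J|\le m-(m-n)=n$. □

**Corollary 4.** *For a nondegenerate 0–1 system, the dimension of $\mathbf K^\Delta$ and a system of equations for its affine hull can be computed in polynomial time.*

**Proof.** The graph of $\mathbf K$ is connected, and its edge displacements are the vectors $p_{\rho i}-p_{\rho k}$, $i\ne k$. So the affine hull is the translate through $v^0$ of their linear span. □

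The dimension formula of [7, Theorem 4] is stated in terms of the set of constraints tight at every extreme point. In the setting of Theorem 1, this set is the complement of $\bigcup_\rho T_\rho$.

## 5. On hamiltonian chains and cuts

A *0–1 formulation* of a finite set $X$ is a 0–1 system together with an affine map that carries its set of extreme points onto $X$. Its *size* is the number of inequalities. Additional variables are thus allowed, but they too must be 0 or 1 at every extreme point.

Let $G_N$ be the complete directed network on the nodes $1$ to $N$. The system used in [7] for hamiltonian chains is degenerate, and its extreme points include all the shorter simple chains. Both features can be removed.

**Theorem 5.** *The set of incidence vectors of the hamiltonian chains from $1$ to $N$ in $G_N$ has a nondegenerate 0–1 formulation of size polynomial in $N$.*

**Proof.** Regard a chain as an arrangement of the nodes in positions $1$ to $N$, with the two ends fixed. A *link* is a pair of consecutive positions, and it holds one arc of the chain. A *swap* interchanges the nodes in two interior positions. It *touches* the links that contain either position, of which there are at most four. It alters only the arcs on these links, and their new values are determined by their old values. Two swaps *interfere* if they touch a common link.

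A *step* is a swap together with a round number from $1$ to $10$. A *schedule* is a set of steps in which no two steps of the same round interfere. Start from the chain $1,2,\dots,N$, execute a schedule $S$ round by round, and let $\xi(S)$ be the incidence vector of the resulting chain.

Every hamiltonian chain from $1$ to $N$ is obtained in this way. Indeed, every permutation of the interior positions is a product of two involutions. An involution consists of swaps on disjoint pairs of positions. Each of these interferes with at most four of the others, so they can be distributed among five rounds.

Call $P\subseteq S$ *initial in $S$* if, together with any step, it contains all the steps of $S$ in earlier rounds that interfere with it. The *past* $P_S(e)$ of a step $e\in S$ is the smallest initial set containing $e$. It is obtained by passing repeatedly from a step to the latest earlier step on each of its links. So it has at most $1+4+\dots+4^9$ members.

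Let $P$ be initial in $S$. Then $P_P(e)=P_S(e)$ for $e\in P$. Moreover, each step of $P$ finds the same arcs on its links whether we execute $P$ or $S$. This follows by induction on the round, since the arc on a link is either the original one or was put there by the latest earlier step on that link.

Call a set an *event* if it is the past of some step in some schedule. That step is the only one in the last round of the event. There are $O(N^2)$ steps and events have bounded size, so there are polynomially many events. Let $\delta(P)$ be the change in the incidence vector made by the last step when the event $P$ is executed. With $E(S)=\{P_S(e):e\in S\}$, we have

$$\xi(S)=\xi(\emptyset)+\sum_{P\in E(S)}\delta(P). \tag{10}$$

Take a Boolean variable for each event, and impose these clauses.

(a) The event $P$ implies the event $P_P(e)$, for each $e\in P$.

(b) The events $P,P'$ are not both true, unless $P\cup P'$ is a schedule in which both are initial.

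Each $E(S)$ satisfies (a) and (b). Conversely, let $E$ be a set of events satisfying them, and let $S$ be the union of its members. By (b), $S$ is a schedule and every $P\in E$ is initial in $S$. So $P$ is the past in $S$ of its last step, and $E\subseteq E(S)$. For $e\in P\in E$, clause (a) gives $P_S(e)=P_P(e)\in E$. Hence $E=E(S)$.

By (10), the hamiltonian chains are an affine image of the solutions of a 2-SAT formula in polynomially many variables. Apply Theorem 3(ii). □

The degree of this polynomial is very large, and we have not tried to reduce it. No bounded system of polynomial size can do the same, because the travelling salesman polytope is not a projection of a polytope with polynomially many facets [9]. Theorem 5 gives no efficient method for finding shortest chains, since the length function need not be bounded below on $\mathbf K$.

The second example of [7] behaves differently. A cut separating $1$ and $N$ in $G_N$ is given by $\Pi\in\{0,1\}^N$ with $\Pi_1=0$ and $\Pi_N=1$. Its incidence vector is $\gamma_{ij}=(1-\Pi_i)\Pi_j$.

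**Theorem 6.** *Every nondegenerate 0–1 formulation of the set of these incidence vectors has size at least $\sqrt{2^N-4}$.*

**Proof.** A nonzero difference $\gamma-\gamma'$ determines the ordered pair of cuts. To see this, note that its entries $(1,j)$ give $\Pi-\Pi'$. Choose $i$ with $\Pi_i\ne\Pi'_i$, say $\Pi_i=1$ and $\Pi'_i=0$. Then $\gamma_{ij}-\gamma'_{ij}=-\Pi'_j$ for all $j\ne i$. The other case is symmetric.

Apply Theorem 1 to the formulation, after deleting the constraints that are never tight, and fix an extreme point $v^0$. For each cut $\gamma$ other than the image of $v^0$, take a shortest path from $v^0$ to the set of extreme points with image $\gamma$. By Lemma 5, its last edge has a displacement $p_{\rho j}-p_{\rho z_\rho(v^0)}$. The linear part of the affine map sends this displacement to a nonzero difference $\gamma-\gamma'$, which determines $\gamma$. There are at most $n(m-n)$ such displacements. Hence $2^{N-2}-1\le n(m-n)\le m^2/4$. □

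When degeneracy is allowed, the restriction to two literals per clause disappears. The device used below, a few trivial extreme points together with others that encode satisfying assignments, comes from the negative cycle constructions of [13, 4]. We give a direct version.

**Theorem 7.** *The solution set of a satisfiable formula in conjunctive normal form, with $N\ge1$ variables and $M$ clauses, has a 0–1 formulation of size at most $4N+M$, possibly degenerate.*

**Proof.** We may assume that no clause mentions a variable twice. Let $Cy\ge b$ consist of the bounds $0\le y_i\le1$ and the usual inequality for each clause. The entries of $C$ are $0,\pm1$, and $b$ is integral. Consider

$$Cy\ge\lambda b,\qquad u_i\ge-2y_i,\quad u_i\ge-2(\lambda-y_i)\quad(i=1\text{ to }N),\qquad \lambda+\sum_iu_i=1. \tag{11}$$

The inequalities define a pointed cone in the variables $(y,\lambda,u)$. The extreme points of (11) are the points at which its extreme rays meet the last equation. Inspection of the tight constraints shows that each $(0,0,e_i)$ spans an extreme ray, and so does $(y,1,0)$ for each solution $y$ of the formula.

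Let $(y,\lambda,u)$ span any extreme ray on which $\lambda+\sum_i u_i>0$. If both constraints on some $u_i$ are slack, then $u_i$ can be moved in both directions, and the ray is that of $(0,0,e_i)$. Otherwise $u_i=-2\min(y_i,\lambda-y_i)$ for all $i$, and $\lambda>0$. Scale so that $\lambda=1$. Then $\sum_i\min(y_i,1-y_i)<\frac12$, so $y$ is at $\ell_1$-distance less than $\frac12$ from a 0–1 vector $y^*$.

Each slack of $Cy\ge b$ at $y^*$ is an integer, and differs by less than $\frac12$ from its value at $y$. So $y^*$ is a solution of the formula, and every inequality of (11) that is tight at $(y,1,u)$ is tight at $(y^*,1,0)$. The two points therefore span the same ray.

Thus (11), with $\lambda$ eliminated, is a 0–1 system having just the extreme points listed. For a fixed solution $y^0$, the map $(y,\lambda,u)\mapsto y+(1-\lambda)y^0$ carries them onto the solution set. □

The vectors $(\Pi,\gamma)$ of the cuts in $G_N$ are the solutions of a formula with $O(N^2)$ variables and clauses. By Theorems 6 and 7, forbidding degeneracy raises the size of their smallest 0–1 formulation from $O(N^2)$ to exponential.

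The description of the extreme points of (11) holds for unsatisfiable formulas too, and $\mathbf K^\Delta$ has dimension $N-1$ exactly when the formula is unsatisfiable. So nondegeneracy cannot be dropped from Corollary 4 unless P = NP, as can also be deduced from [4]. We do not know whether Corollary 4 extends to 0–1 systems in which at most $n+k$ constraints are tight at each extreme point, for fixed $k$. Nor do we know whether an exponential bound as in Theorem 6 holds when the additional variables may take arbitrary values at the extreme points.
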